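# A Speed Limit for Goal-Oriented Reinforcement Learning in Drifting Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the non-stationary stochastic shortest path model of Chen and Luo (2022), the environment stands still until the learner reaches the goal. We ask what happens when it does not wait, so that costs and transitions move by up to $\delta_c$ and $\delta_P$ at every step. We find an abrupt transition at $\delta_P=\tilde\Theta(1/(SAT_{\max}^2))$, where $SA$ counts state-action pairs and $T_{\max}$ bounds the optimal hitting time from any state. Below this speed, an efficient algorithm finishes $K$ episodes in $\tilde O(KT_\star+SAT_{\max})$ steps, where $T_\star$ bounds the optimal hitting time from the initial state. If costs also drift slowly, its dynamic regret has the minimax optimal leading term $\tilde O(K(B_\star SAT_\star^2(\delta_c+B_\star^2\delta_P))^{1/3})$, where $B_\star$ bounds the optimal cost. Above this speed, every learner can be trapped in its first episode for $\exp(\Omega(\min\{S,T_{\max}\}))$ steps. Thus $T_{\max}$ is absent from the optimal rate, yet it decides whether learning is possible.

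## 1 Introduction

In a stochastic shortest path (SSP) problem, a learner tries to reach a goal cheaply, and an episode lasts until it succeeds. Chen and Luo (2022) let costs and transitions change between episodes, by total amounts $\Delta_c$ and $\Delta_P$. They show that the minimax dynamic regret is $\tilde\Theta((B_\star SAT_\star(\Delta_c+B_\star^2\Delta_P))^{1/3}K^{2/3})$ up to lower-order terms. Much of their effort goes into removing $T_{\max}$ from this expression.

Their environment is frozen during each episode. With a fixed horizon, such a convention mainly sets the unit of time. In SSP it is a substantive assumption, because the length of an episode depends on the learner. If the world keeps moving, a wrong turn takes time, the delay makes the learner's data stale, and stale data cause more wrong turns. *How fast can the environment move before this loop becomes unstable, and what is the regret until then?* We answer both questions up to logarithmic factors.

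- In Section 3 we show that at speed $\delta_P\gtrsim \ln S/(SAT_{\max}^2)$, reaching the goal even once takes exponential time. An agent told the current model tolerates speeds up to order $1/T_{\max}^2$, so the obstacle is learning. We also prove a regret lower bound for slower drift.
- In Section 4 we give an algorithm that works up to speed $1/\tilde O(SAT_{\max}^2)$. Under transition drift it matches the regret lower bound throughout this range, so the rate does not deteriorate as the threshold approaches.

**Techniques.** The trap consists of many short combination locks that limit the traffic into a long one. The algorithm estimates the low part of its value function from a long window of data and the high part from a short window. Locating the threshold requires relearning the high part in $\tilde O(SAT_{\max})$ steps. The additive $S^2A$ term of standard analyses would lose a factor $S$ here. We avoid it by chaining over the increasing sequence of value estimates.

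**Related Work.** The closest work is Chen and Luo (2022). From it we take separate windows for costs and transitions, and a per-step surcharge against slow policies. Stationary SSP has regret $\tilde O(B_\star\sqrt{SAK}+B_\star S^2A)$ (Tarbouriech et al., 2021; Xu et al., 2026). Zhang et al. (2024) remove the $S^2A$ term in layered MDPs, using doubling batches and a union bound shared by all state-action pairs. We borrow both devices, although our models have cycles. Raising values one state at a time goes back to Korf (1990).

Per-step changes have been studied in communicating MDPs of diameter $D$ (Ortner et al., 2020; Cheung et al., 2020). There, Wei and Luo (2021) obtain a leading regret term $\tilde O(D(S^2A\Delta)^{1/3}n^{2/3})$ over $n$ steps with total variation $\Delta$. If arrivals at the goal are rewarded and the optimal arrival rate is $1/D$, this guarantees arrivals only for $\delta_P\lesssim1/(S^2AD^6)$. Moreover, an SSP can have infinite diameter.

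Exponential lower bounds are known when transitions change arbitrarily between episodes (Tian et al., 2021), and for random walks on rapidly changing graphs (Avin et al., 2008). Ours holds for all learners under inverse-polynomial drift.

## 2 Preliminaries

There are $S$ states, $A$ actions, an initial state $s_{\rm init}$, and an additional goal state $g$. A sequence of models $(c_t,P_t)_{t\ge1}$, one for each **step**, is fixed in advance and satisfies
$$\|c_{t+1}-c_t\|_\infty\le\delta_c,\qquad \max_{s,a}\|P_{t+1,s,a}-P_{t,s,a}\|_1\le\delta_P .$$
At step $t$ the learner plays $a_t$ in state $s_t$. It observes a cost $y_t\in[0,1]$ with mean $c_t(s_t,a_t)$ and a state $s'_t\sim P_{t,s_t,a_t}$. If $s'_t=g$, a new episode starts at $s_{t+1}=s_{\rm init}$. Otherwise $s_{t+1}=s'_t$.

Freezing $(c_t,P_t)$ gives an ordinary SSP. We assume it has a proper policy, meaning one that reaches $g$ almost surely from every state. Let $\pi_t^\star$ be a stationary deterministic policy that is optimal among proper policies. Its cost $V_t^\star$ satisfies
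$$V^\star_t(s)=\min_a\{c_t(s,a)+P_{t,s,a}V_t^\star\}.$$
(For positive costs see Bertsekas and Tsitsiklis, 1991. In general, add a vanishing constant to the costs.)

For all $t$, we assume that $V_t^\star\le B_\star$. We also assume that the expected hitting time of $\pi_t^\star$ in the frozen model is at most $T_\star$ from $s_{\rm init}$ and at most $T_{\max}$ from every state. Here $B_\star,T_\star\in[1,T_{\max}]$. The learner knows these bounds, $K$, $\delta_c$ and $\delta_P$.

**Learning Objective.** Let $t_k$ and $N_k$ be the first and last steps of episode $k$. The dynamic regret is
$$R_K=\sum_{t\le N_K}y_t-\sum_{k\le K}V^\star_{t_k}(s_{\rm init}),$$
with $R_K=\infty$ if $N_K=\infty$.

**Other Notations.** Value functions vanish at $g$. We write $Pf$ and $\mathbb V(P,f)$ for the mean and variance of $f$ under $P$, and $x_\pm=\max\{\pm x,0\}$. The notation $\tilde O$ hides logarithmic factors. Set
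$$\rho=\big(SAT_\star^2(\delta_P+\delta_c/B_\star^2)\big)^{1/3},\qquad \delta=\delta_P+\delta_c/B_\star .$$
Then $B_\star\rho K$ is the rate in the abstract.

## 3 Lower Bounds

We begin with the speed at which learning fails. Proofs for this section are in Appendix A.

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $S,A\ge2$, $T_\star\ge C$ and $H:=\min\{S,T_{\max}\}\ge C\ln S$, and suppose*
$$\delta_P\ge \frac{C\ln S}{SAT_{\max}^2}.$$
*For every learner there is an instance with constant costs in which, with probability at least $1/2$, we have $N_1\ge T_{\max}e^{H/C}$ and $R_K\ge B_\star e^{H/C}$ for all $K\ge1$.*

At this speed, a single long lock could be solved before its combination changes. We therefore put short locks in front of it, whose combinations can change more often. They let so few attempts through that the long lock changes before it is solved. Many short locks are needed in parallel, since a single one would occasionally be opened by luck and then admit a burst of attempts.

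The exponent is tight up to a factor $\ln A$ whenever $\delta_P\le1/(16T_{\max}^2)$. In its frozen model, $\pi_t^\star$ reaches $g$ within $4T_{\max}$ steps with probability at least $3/4$. Drift lowers this probability by at most $4T_{\max}^2\delta_P\le1/4$. Hence an informed agent arrives in expected time $O(T_{\max})$, and repeatedly guessing a stationary policy takes expected time $O(T_{\max}A^{4H})$.

For slower drift we have the following bound.

**Theorem 2.** *Let $S\ge4$, $A\ge2$, $T_\star\ge6B_\star$, $0<\rho\le1$, and $K\ge CSA/\rho^2$ for a universal constant $C$. Every learner has $\mathbb E[R_K]=\Omega(B_\star\rho K)$ on some instance.*

This is the rate of Chen and Luo with budgets $\Delta_c=\delta_cT_\star K$ and $\Delta_P=\delta_PT_\star K$, the change that accumulates when episodes last $T_\star$ steps.

## 4 An Optimal Algorithm below the Speed Limit

The window length that balances estimation error against drift is about $SAT_\star/\rho^2$. Near the threshold, this can far exceed the $1/(\delta_PT_{\max})$ steps in which a slow region can be rearranged. So the learner needs old data to compare good routes and recent data to escape bad ones. We surcharge every step, so that slow regions acquire large values. We then estimate the part of the value above roughly $2B_\star$ from recent data only.

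Fix a failure probability $\zeta\in(0,1)$ and a large universal constant $C$, and put
$$\iota=C\ln\frac{2SAKT_{\max}}{\zeta},\qquad \omega=\iota^8SA,\qquad \bar K=K+\frac{\iota^{10}SAT_{\max}}{T_\star},$$
$$\gamma=\max\Big\{\iota^3\rho,\ T_\star\sqrt{\iota\omega\delta},\ \sqrt{\omega/\bar K}\Big\},\qquad \eta=\frac{\gamma B_\star}{T_\star},\qquad G=8(B_\star+\eta T_{\max}).$$
Here $\gamma$ is the target relative accuracy, $\eta$ is the surcharge, and $G$ caps the values. Let $B'$ be the least multiple of $\eta$ that is at least $2B_\star$. Split a value function into
$$\mathrm{lo}\,V=\min\{V,B'\},\qquad \mathrm{hi}\,V=(V-B')_+ .$$

We keep three estimators, indexed by $x\in\{\mathrm c,\mathrm{lo},\mathrm{hi}\}$, with weights
$$w_{\rm c}=1/\gamma,\qquad w_{\rm lo}=B_\star/\gamma,\qquad w_{\rm hi}=8G.$$
Let $\tau_{\rm hi}=\lceil\omega w_{\rm hi}/\eta\rceil$. For the other two types, let $\tau_x$ be the least multiple of $\tau_{\rm hi}$ that is at least $\omega w_x/\eta$. Estimator $x$ cuts time into consecutive *windows* of $\tau_x$ steps. Windows of type hi are called *blocks*.

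Within a window, the visits to each pair $(s,a)$ are cut into consecutive *batches* of sizes $1,2,4,\dots$. Estimator $x$ uses only the pair's last complete batch in the current window, whose size we call $m_x$. This yields an empirical cost $\hat c$ and empirical next-state distributions $\hat P^{\rm lo},\hat P^{\rm hi}$. Define
$$Q(s,a;V)=\hat c+\eta+\hat P^{\rm lo}(\mathrm{lo}\,V)+\hat P^{\rm hi}(\mathrm{hi}\,V)-\sum_x\frac{\iota w_x}{m_x}.$$
If $(s,a)$ has not been played in the current block, set $Q(s,a;V)=-\infty$. Note that $Q$ is nondecreasing in $V$.

> **Algorithm 1.** At each step $t$:
> 1. If a block begins, set $V\leftarrow0$.
> 2. While some state $s$ has $V(s)<\min_aQ(s,a;V)$ and $V(s)+\eta\le G$, raise $V(s)$ by $\eta$.
> 3. Play $a_t\in\arg\min_aQ(s_t,a;V)$ and add the observation to the three current batches.

There are at most $SG/\eta\le\tau_{\rm hi}$ raises per block, so the algorithm is efficient.

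**Theorem 3.** *Suppose $\delta\le1/(\iota^{12}SAT_{\max}^2)$. With probability at least $1-\zeta$, Algorithm 1 has $N_K=O(\bar KT_\star)$ and*
$$R_K=O(\gamma B_\star\bar K)=\tilde O\Big(B_\star\rho\bar K+B_\star\sqrt{SA\bar K}+\bar K\sqrt{B_\star SAT_\star^2\delta_c}\Big).$$

Once $K\ge SAT_{\max}/T_\star$, we have $\bar K=\tilde O(K)$. The first term dominates the second in the range of Theorem 2, and it dominates the third when $B_\star SAT_\star^2\delta_c\le1$. The two theorems then match.

The bound on $N_K$ needs no assumption on cost drift, since we may feed the algorithm the artificial cost $1/T_{\max}$ with $B_\star=1$. Together with Theorem 1, this places the speed limit at $\tilde\Theta(1/(SAT_{\max}^2))$.

**Technical Highlights.** The function $V$ is fitted to the same samples that evaluate it, and a separate union bound for each pair would cost a factor $S$. We instead cut the growth of $V$ within a block into dyadic increments, and cut each increment into bands of width $\theta$. By monotonicity, the bands of one scale can be described with $\tilde O(SG/\theta)$ bits. Their total variance along the trajectory is proportional to $\theta$ (Lemma 5). The two dependences on $\theta$ cancel. The proof is in Appendix B.

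## 5 Conclusion

When the environment does not wait, $T_\star$ governs the regret and $T_{\max}$ governs the speed at which learning collapses. Our algorithm needs the drift rates and an oblivious environment, and we locate the threshold only up to logarithms. We also leave open whether the last term of Theorem 3 is necessary when $B_\star SAT_\star^2\delta_c>1$.

## A Omitted Details in Section 3

Notation introduced in each of the two proofs is local to it.

### A.1 Proof of Theorem 1

Let $\epsilon=e^{-24}/16$ and $\kappa=\epsilon/800$. Assume first that $\kappa A\ge8$. Set
$$T=\lfloor T_{\max}/3\rfloor,\quad d=\lceil\ln S\rceil,\quad m=\lfloor H/(4d)\rfloor,\quad D=md,\quad W=\lfloor S/(4D)\rfloor,\quad M=Wm,$$
and $\ell=\lceil\kappa AMT\rceil$. For $C$ large we have $H/8\le D\le T$ and $S/8\le Md\le S/4$.

**Construction.** A *lock* of depth $h$ is a chain of $h$ states called gates. There are $W$ long locks of depth $D$, each leading to $g$. Each long lock is fed by its own $m$ short locks of depth $d$.

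One further state is the *pit*. At each step in the pit, the learner moves to the first gate of a uniformly random short lock with probability $1/T$, and stays otherwise. At $s_{\rm init}$, one uniformly random action leads to $g$ and all others lead to the pit. Unused states lead to $g$. Every step costs $B_\star/T_{\max}$.

A lock of depth $h$ divides time into *periods* $I_j=\{(j-1)h\ell+1,\dots,jh\ell\}$. Each of its gates has independent uniformly random actions $(x_j)_{j\in\mathbb Z}$, called *keys*. At each step the lock's clock rings independently with probability $h/T$. Without a ring the learner stays at its gate. On a ring, action $a$ advances the learner with probability
$$\max_j\ \mathbb 1\{a=x_j\}\Big(1-\frac{\operatorname{dist}(t,I_j)}{h\ell}\Big)_+ ,$$
and otherwise the learner falls into the pit. Thus $x_j$ works with certainty in period $j$ and has no effect outside periods $j-1,j,j+1$.

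In every frozen model each gate has a key that works with certainty. The optimal hitting time is therefore $1$ from $s_{\rm init}$ and at most $3T$ elsewhere, so $V_t^\star\le B_\star$. The drift per step is at most
$$\frac{2h}{T}\cdot\frac1{h\ell}\le\frac{16d}{\kappa SAT^2}\le\delta_P .$$

We follow the first episode for at most $J=\lceil e^{D/2}\rceil$ long periods. All clock rings are drawn in advance. So is, for each step, the lock (if any) to which the pit would send the learner.

**Ranks.** When the learner plays $a$ at a gate on a ring in period $j$, we say that it *tests* $a$ against $x_{j-1},x_j,x_{j+1}$. For each key, list the distinct actions tested against it in order of first test, followed by the untested actions in a fixed order. The *rank* of the key is its own position in this list.

Fix all randomness except the finitely many relevant keys. The run depends on the keys only through the outcomes of tests. So the ranks determine the run, and hence the keys. The map from keys to ranks is therefore a bijection, and the ranks are independent and uniform on $\{1,\dots,A\}$.

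Call a key *easy* if its rank is at most $\epsilon A$. A *cell* is a lock together with one of its periods $j$. It is *weak* if at least half of the gates have an easy key among $x_{j-2},\dots,x_{j+1}$. A cell of depth $h$ is weak with probability at most $2^h(4\epsilon)^{h/2}=e^{-12h}$.

**Crossing a lock.** The number of rings in a cell is binomial with mean $h^2\ell/T\ge\max\{2h,8D\}$. By the Chernoff bound, it is less than $h$ with probability at most $e^{-D}$. Assume that every cell has at least $h$ rings. Then a visit to a lock that ends in period $j$ began in period $j-1$ or $j$.

*Claim. If the learner passes the last gate of a depth-$h$ lock in period $j$, and that cell is not weak, then it entered the lock at least $\epsilon Ah/4$ times in periods $j-4,\dots,j$.*

Each gate was passed with one of $x_{j-2},\dots,x_{j+1}$. At more than half of the gates, the key $x_i$ that was used is not easy. At such a gate, at least $\epsilon A-1$ other actions were tested against $x_i$, all within periods $j-3,\dots,j$. Each of them caused a fall unless it equals one of $x_{i\pm1},x_{i\pm2}$. This gives at least $(h/2)(\epsilon A-5)\ge\epsilon Ah/4$ falls. They end distinct visits, which proves the claim.

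**Traffic into a long lock.** Fix a long lock and a long period $j$. Long periods $j-4,\dots,j$ span at most $5m$ short periods. Let $\mathcal C$ consist of the cells of the $m$ feeding locks in these short periods and the four preceding ones. Then $|\mathcal C|+1\le10m^2\le e^{2d}$.

The *load* of a short cell is the number of its steps at which the pit would send the learner to its lock. The load bounds the number of entries, and its mean is $d\ell/(TM)\le2\kappa Ad$. Each of the following fails with probability at most $e^{-D}$.

(a) *Every set of at most $5m$ cells of $\mathcal C$ has total load below $\epsilon AD/20$.* The total load $X$ of a fixed set is a sum of independent indicators, so $\mathbb Ee^X\le e^{2\mathbb EX}\le e^{20\kappa AD}$. There are at most $e^{10D}$ sets. The failure probability is thus at most $e^{10D-\epsilon AD/40}\le e^{-D}$.

(b) *Fewer than $m$ cells of $\mathcal C$ are weak.* Among any $m$ cells, at least $m/4$ have periods congruent modulo $4$, and these involve disjoint keys. The failure probability is thus at most $e^{2dm}e^{-3dm}$.

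(c) *The long cell itself is not weak.*

Assume (a)–(c), and consider crossings of the feeding locks during the $5m$ short periods. Suppose $m$ non-weak cells contained a crossing. By the claim, each of them and its four predecessors have total load at least $\epsilon Ad/4$. Each cell is counted at most five times, so some set of at most $5m$ cells has load at least $\epsilon AD/20$. This contradicts (a).

By (b), all crossings therefore lie in fewer than $2m$ cells. The corresponding entries lie in fewer than $4m$ cells, so by (a) there are fewer than $\epsilon AD/20$ crossings. These crossings are the only entries into the long lock. By (c) and the claim, the long lock is not crossed in period $j$.

**Conclusion.** A union bound over all cells gives total failure probability at most $2JS^2e^{-D}\le1/4$. The first action leads to the pit with probability at least $3/4$. So with probability at least $1/2$,
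$$N_1>JD\ell\ge2T_{\max}e^{H/16}.$$
By averaging, this holds for some fixed instance. No episode costs less than its benchmark, so $R_K\ge(N_1-1)B_\star/T_{\max}$.

If $\kappa A<8$, let $r=\lceil\log_2(8/\kappa)\rceil$. Build the instance with $2^r$ actions, $\lfloor S/2^r\rfloor$ states and hitting-time bound $T_{\max}/(2r)$. Replace each state by a binary decision tree that selects an action in exactly $r$ steps, with any surplus actions acting as duplicates. At time $t$ use the original model of time $\lceil t/r\rceil$, and charge $B_\star/T_{\max}$ per step. The drift does not increase, the optimal hitting time from $s_{\rm init}$ is $r$, and all other quantities change by universal factors. ∎

### A.2 Proof of Theorem 2

We adapt the bandit argument of Besbes et al. (2014), making the timing of episodes independent of the learner. We may assume that the learner is deterministic.

Let $q=3/T_\star$, so that $qB_\star\le1/2$. There are $S'=S-3$ *arena* states and two exit states, good and bad. From $s_{\rm init}$ the learner moves to a uniform arena state. From the arena it moves to an exit state with probability $q$, and otherwise to a fresh uniform arena state. From an exit state it reaches $g$ with probability $q$, and otherwise stays.

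Cut time into periods of length $\ell$. For each arena state $i$ and period $j$, draw an independent uniform action $x_{i,j}$. If $t$ is the $u$-th step of period $j$, set
$$w_t=2\min\{u,\ell-u\}/\ell,\qquad z_t(i,a)=\epsilon w_t\mathbb 1\{a\ne x_{i,j}\}.$$
We use one of two constructions.

- If $\delta_P\ge\delta_c/B_\star^2$, put $b=1$. An exit is bad with probability $1/2+z_t(i,a)$. The bad state costs $qB_\star$ per step, and all other costs are zero.
- Otherwise put $b=B_\star$. The two exits are equally likely. Arena costs are Bernoulli with mean $qB_\star(1/2+z_t(i,a))$, and all other costs are zero.

Take $\epsilon=c_0\rho$ for a small universal $c_0$, and $\ell=\lfloor2^{-11}S'A/(qb\epsilon^2)\rfloor\ge8$. The drift per step is at most
$$4qb\epsilon/\ell=O\big(c_0^3b^2(\delta_P+\delta_c/B_\star^2)\big),$$
which is within the relevant budget. The cost and hitting-time bounds hold, and $V_t^\star$ does not depend on $t$. By optional stopping, $\mathbb E[R_K]$ is the expected sum of $qB_\star z_t(s_t,a_t)$ over arena steps $t\le N_K$.

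Fix $2\le t\le K/(4q)$ in period $j$. Let $E$ be the event that $s_t$ is in the arena and $t\le N_K$. Its probability depends on neither the instance nor the learner.

Imagine that episodes continue forever. The probability $v_t$ of being in an exit state satisfies $v_{t+1}\le(1-2q)v_t+q$, so $v_t\le1/2$. Hence $\Pr(s_t=s_{\rm init})\le1/4$. Also, the expected number of episodes completed before $t$ is at most $qt/2\le K/8$. Thus $\Pr(E)\ge1/8$.

On $E$, the state $s_t$ is uniform given the earlier history. Let $a_t(i)$ be the action that the learner would choose if $s_t=i$. Fix $i$ and all hidden actions except $x_{i,j}$. Let $\mathbb P_a$ be the law with $x_{i,j}=a$, and $\mathbb P_0$ the law in which no action at $i$ is favored in period $j$.

One play of $(i,a)$ in that period contributes at most $4qb\epsilon^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$. State $i$ is visited at most $\ell/S'$ times in that period in expectation. Therefore $\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le2^{-9}A$. By Pinsker's and Jensen's inequalities,
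$$\frac1A\sum_a\mathbb P_a\big(E,\ a_t(i)\ne a\big)\ge\Big(1-\frac1A\Big)\Pr(E)-2^{-5}\ge2^{-5}.$$
So step $t$ contributes at least $qB_\star\epsilon w_t/32$ on average over instances. The assumption on $K$ gives $K/(4q)\ge\ell$, and summing over $t$ gives $\Omega(B_\star\epsilon K)$. ∎

On these instances $\mathbb E[R_K^2]=O(B_\star^2K^2)$ for every learner. Hence the lower bound also applies to guarantees that hold with probability $1-K^{-2}$.

## B Omitted Details in Section 4

**Extra Notations.** Write $B=B_\star$. Constants in $O(\cdot)$ are universal and independent of the constant $C$ in $\iota$. We take $C$ large enough that every $O(1/\iota)$ term below is small, and that every fixed polynomial in $S,A,K,T_{\max},\iota$ arising below is at most $\zeta e^\iota$. The hypothesis of Theorem 3 gives $\bar K^{-1/2}\le\gamma\le1/\iota$. In particular $B'\le3B$, and $G/\eta=8(T_\star/\gamma+T_{\max})$ is polynomially bounded.

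Let $\bar n=\lceil\iota\bar KT_\star\rceil$ and $n=\min\{N_K,\bar n\}$. We consider only steps $t\le n$, and will show that $n<\bar n$. Write
$$\bar c_t=c_t(s_t,a_t),\qquad p_t=P_{t,s_t,a_t},\qquad \mathbb V_t(f)=\mathbb V(p_t,f).$$
Let $V_t$ and $Q_t$ be the objects used in line 3 at step $t$. Let $U_t=V^\star_{t_0}$, where $t_0$ is the first step of the block containing $t$.

There are at most $J=\lceil\bar n/\tau_{\rm hi}\rceil$ blocks and at most $M_x=\iota SA\lceil\bar n/\tau_x\rceil$ batches of type $x$. Cut each block into *segments* after every step that completes a batch. There are at most $M=4M_{\rm hi}$ segments, and $V_t$ is constant on each. Finally, set
$$\sigma=\delta_c\tau_{\rm c}+B\delta_P\tau_{\rm lo}+G\delta_P\tau_{\rm hi},\qquad \epsilon=\iota^{-3},\qquad \Gamma=\eta\bar n/\iota^3 .$$

**Lemma 1.** *We have $\sigma=O(\eta/\iota)$, and $\iota^4w_xM_x=O(\Gamma)$ for each $x$. In particular, $\iota^4GM=O(\Gamma)$.*

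*Proof.* Since $\tau_x\le\omega w_x/\eta+\tau_{\rm hi}$,
$$\frac\sigma\eta\le\frac{\iota^8\rho^3}{\gamma^3}+O\Big(\omega\delta\Big(\frac{T_\star^2}{\gamma^2}+T_{\max}^2\Big)\Big)=O(1/\iota).$$
Here we used the definition of $\gamma$ and the speed limit. Next, $\tau_x=O(\omega T_\star/\gamma^2+\omega T_{\max})=O(\bar n)$. Hence $w_xM_x=O(\iota SAw_x\bar n/\tau_x)=O(\eta\bar n/\iota^7)$. ∎

A function has *width* $\theta$ if its values lie in an interval of length $\theta$ containing $0$. For such an $f$, and transition laws $P,P'$ of one pair at two times in a window of type $x$,
$$|P'f-Pf|\le\theta\delta_P\tau_x,\qquad \mathbb V(P',f)\le\mathbb V(P,f)+\theta^2\delta_P\tau_x. \tag{1}$$
In particular, the Bellman equation at the start of the block gives, for all $s,a$,
$$U_t(s)\le c_t(s,a)+P_{t,s,a}U_t+\sigma. \tag{2}$$

### B.1 Optimism

Fix a block with first step $t_0$. In this subsection, $c$ and $P$ denote the costs and transitions of $\pi^\star_{t_0}$ in the frozen model. Let $U=V^\star_{t_0}$, and let $T$ be the vector of expected hitting times.

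**Lemma 2.** *There is a deterministic $\bar V$ with $U\le\bar V\le U+20\gamma B+6\eta T\le G$ such that, at every state,*
$$\bar V=(1+\gamma)c+3\eta+P\bar V+\frac{\mathbb V(P,\mathrm{lo}\,\bar V)}{w_{\rm lo}}+\frac{\mathbb V(P,\mathrm{hi}\,\bar V)}{w_{\rm hi}} .$$

*Proof.* Let $\mathcal Gr$ be the expected sum of $r$ until the goal is reached. Then $\mathcal Gc=U$, $\mathcal G1=T$, and $\mathcal G(Pf-f)=f(g)-f$. The set
$$\mathcal R=\{r\ge0:\ \mathcal Gr\le20\gamma B+6\eta T\}$$
is nonempty, convex and compact. For $r\in\mathcal R$, put $Y=\mathcal Gr$ and $W=U+Y\le G$, and define
$$\Phi(r)=\gamma c+3\eta+\frac{\mathbb V(P,\mathrm{lo}\,W)}{w_{\rm lo}}+\frac{\mathbb V(P,\mathrm{hi}\,W)}{w_{\rm hi}} .$$

Since $PW\le W$, the function $h=B'-\mathrm{lo}\,W$ satisfies $Ph\ge h\ge0$. Thus $\mathbb V(P,h)\le Ph^2-h^2$, which gives $\mathcal G\,\mathbb V(P,\mathrm{lo}\,W)\le9B^2$.

Now let $h=\mathrm{hi}\,W$ and $F=\min\{U,Y\}$. We have $F-PF\ge0$ everywhere, and $F-PF\ge c$ where $U\le Y$. Where $W\le B'$, we have $h-Ph\le0$. Where $W>B'$, we have $U\le Y$ and $h-Ph\le W-PW=c+r$. Hence $(h-Ph)_+\le r+F-PF$, and
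$$\mathbb V(P,h)\le Ph^2-h^2+2h(h-Ph)\le Ph^2-h^2+2G(r+F-PF).$$
Applying $\mathcal G$ gives $\mathcal G\,\mathbb V(P,\mathrm{hi}\,W)\le2G(Y+F)\le4GY$.

Altogether $\mathcal G\Phi(r)\le10\gamma B+3\eta T+Y/2$, so the continuous map $\Phi$ sends $\mathcal R$ into itself. By Brouwer's theorem it has a fixed point. Take $\bar V$ to be the corresponding $W$. ∎

By Lemma 7 and a union bound, the following hold together with probability at least $1-\zeta/2$. First,
$$\Big|\sum_{t\in\beta}(y_t-\bar c_t)\Big|\le\gamma\sum_{t\in\beta}\bar c_t+\iota w_{\rm c} \tag{3}$$
for every cost batch $\beta$, and for $\beta=\{1,\dots,n\}$. Second,
$$\Big|\sum_{t\in\beta}\big(f(s_t')-p_tf\big)\Big|\le\frac1{w_x}\sum_{t\in\beta}\mathbb V_t(f)+\iota w_x \tag{4}$$
for every batch $\beta$ of type $x\in\{\mathrm{lo},\mathrm{hi}\}$. Here $f$ ranges over the functions $U$ and $\mathrm{lo}\,\bar V$ of all blocks if $x=\mathrm{lo}$, and over the functions $\mathrm{hi}\,\bar V$ if $x=\mathrm{hi}$. We also include (4) with $x=\mathrm{lo}$, $\beta=\{1,\dots,n\}$, and $f=U_t$ at step $t$. We work on this event from now on.

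**Lemma 3.** *For all $t\le n$, we have $V_t(s_{\rm init})\le U_t(s_{\rm init})+26\eta T_\star$ and $Q_t(s_t,a_t;V_t)\le V_t(s_t)$.*

*Proof.* By (1), (3), (4) and Lemmas 1 and 2, throughout the block and for every $s$,
$$Q(s,\pi^\star_{t_0}(s);\bar V)\le\bar V(s)-2\eta+O(\sigma)\le\bar V(s)-\eta .$$
Suppose $V\le\bar V$ and $V(s)<\min_aQ(s,a;V)$. Monotonicity of $Q$ then gives $V(s)+\eta\le\bar V(s)\le G$. So raises preserve $V\le\bar V$, and the cap never stops the loop. Both statements follow, using $\gamma B=\eta T_\star$. ∎

### B.2 Decomposing the Value Estimates

Number the segments of a block $1,2,\dots$, and let $V_{[i]}$ be the estimate on segment $i$. For indices past the last segment reached by step $n$, repeat the last estimate. Let $L=\lceil\log_2\tau_{\rm hi}\rceil$. For $t$ in segment $i$ and $0\le j\le L$, define
$$V_t^j=V_{[2^j\lceil i/2^j\rceil]} .$$
Then $V_t=V_t^0\le\dots\le V_t^L$, and $V^L_t$ is the last estimate of the block.

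For $j<L$ and $\phi\in\{\mathrm{lo},\mathrm{hi}\}$, the difference $D=\phi V^{j+1}-\phi V^j$ is nonnegative and takes values in $\eta\mathbb Z$. Split it into *bands*:
$$D=\min\{D,\eta\}+\sum_{\theta\in\{\eta,2\eta,4\eta,\dots\}}\min\{(D-\theta)_+,\theta\}.$$
The first band has width $\eta$ and the others have width $\theta$. We need only $\theta\le B'$ for lo and $\theta\le G$ for hi. A band of width $\theta$ vanishes wherever $D<\theta$.

The *pieces* are all these bands, each viewed as a sequence indexed by $t$, together with the three sequences
$$\mathrm{lo}\,V^L-U,\qquad \mathrm{hi}\,V^L,\qquad F=\min\{U,V^L-U\},$$
whose widths are $4B$, $G$ and $2B$. There are $O(\iota^2)$ pieces. By telescoping in $j$:

- each $\mathrm{lo}\,V^j-U$ is a signed sum of distinct pieces of width at most $4B$;
- each $\mathrm{hi}\,V^j$ is a signed sum of distinct pieces of width at most $G$.

The pieces depend on future observations, so we need a uniform concentration bound.

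**Lemma 4.** *With probability at least $1-\zeta/2$, the following holds. Let $f$ be a piece of width $\theta$, or let $f=U$ and $\theta=B$. Partition the steps into lo-batches, into hi-batches, or into segments. Then there are numbers $Z_\beta\ge0$ with $\sum_\beta Z_\beta=O(\Gamma)$ such that, for every part $\beta$ and every $h\in\{f_u,\ f_u^2/\theta:\ u\le n\}$,*
$$\Big|\sum_{t\in\beta}\big(h(s'_t)-p_th\big)\Big|\le\frac\epsilon\theta\sum_{t\in\beta}\mathbb V_t(h)+Z_\beta .$$

*Proof.* The family $\{f_u\}$ has at most $M$ members. We claim that it lies in a deterministic collection of at most $\exp(\iota JSG/\theta)$ families.

Consider a band of $D$. Within a block, the distinct nonzero functions $D_u$ are increments of $\phi V$ over disjoint ranges of segments. They therefore sum to at most $G$ at each state. So the supports of the distinct functions $f_u$ have total size at most $JSG/\theta$. The family is specified by that many triples (function index, state, value), which proves the claim for bands.

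The three remaining pieces are specified by $J$ vectors in $(\eta\mathbb Z\cap[0,G])^S$, and $U$ is deterministic. The claim follows for them as well.

Adjoin the functions $f_u^2/\theta$, which also have width $\theta$, and apply Lemma 8 with $\lambda=\epsilon/\theta$. By Lemma 1,
$$\sum_\beta Z_\beta\le\frac\theta\epsilon\Big(\frac{\iota JSG}\theta+(M+1)\iota\Big)=O(\iota^4GM)=O(\Gamma).$$
A union bound over the $O(\iota^2)$ applications finishes the proof. ∎

We work on this event too. Everything that follows is deterministic.

### B.3 Bounding the Errors

Before the first step of each episode, insert a *reset* from $g$ to $s_{\rm init}$, assigned to the segment of that step. Steps and resets are both called *moves*.

Let $f=(f_t)$ be a sequence of functions that vanish at $g$ and are constant in $t$ on segments. Define
$$\nabla f=\begin{cases}p_tf_t-f_t(s_t)&\text{at step }t,\\ f_t(s_{\rm init})&\text{at the reset before step }t.\end{cases}$$
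We write $\nabla_tf$ for the value at step $t$. Put
$$\|f\|_\pm=\sum_{\rm moves}(\nabla f)_\pm,\qquad \|f\|=\|f\|_++\|f\|_-,\qquad \xi(f)=\sum_{t\le n}\big(f_t(s'_t)-p_tf_t\big).$$
Note that $\|\cdot\|$ is a seminorm. Telescoping within each segment gives
$$\Big|\sum_{\rm moves}\nabla f+\xi(f)\Big|\le2M\sup|f|, \tag{5}$$
and therefore
$$\|f\|\le2\min\{\|f\|_+,\|f\|_-\}+|\xi(f)|+2M\sup|f|. \tag{6}$$

If step $t$ is the first visit to $(s_t,a_t)$ in its block, set $\mathrm{err}_t=3G$. Otherwise set
$$\mathrm{err}_t=\max_{j,u}\big|Q_u(s_t,a_t;V_t^j)-\eta-\bar c_t-p_tV_t^j\big|,$$
where $0\le j\le L$ and $u$ ranges over the steps of the same block with $t\le u\le n$. Define
$$\Xi=\sum_{t\le n}\mathrm{err}_t+\sum_{\text{pieces }f}|\xi(f)|,\qquad \Theta=\Xi+\eta\bar n .$$
Lemma 3 and (2) give
$$\bar c_t+\nabla_tV\le\mathrm{err}_t-\eta,\qquad \bar c_t+\nabla_tU\ge-\sigma. \tag{7}$$
For a sequence $f$ of width $\theta$, write $v(f)=\theta^{-1}\sum_t\mathbb V_t(f_t)$.

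**Lemma 5.** *Every piece $f$ has $v(f)=O(\Theta)$. Moreover, $v(U)+\sum_t\bar c_t=O(BK+\Theta)$.*

*Proof.* In Steps 1–3 we apply (6) only to signed sums of distinct pieces that are bounded by $G$. For these, the last two terms of (6) are $O(\Theta)$. It thus suffices to bound one of $\|\cdot\|_+$ and $\|\cdot\|_-$.

*Step 1: $\|V^j-U\|=O(\Theta)$.* By (7), Lemma 3 and $\sigma\le\eta$, we have $\|V-U\|_+\le\Xi+26\eta T_\star K$. Hence $\|V-U\|=O(\Theta)$.

Since $V^j\ge V$, we have $\nabla(V^j-V)\ge0$ at resets and at steps where $V^j_t(s_t)=V_t(s_t)$. At any other step $t$, consider the raise that brought $s_t$ to the value $V_t^j(s_t)$. It occurred at a step $u>t$ of the same block, starting from a vector at most $V_t^j$. By monotonicity,
$$V_t^j(s_t)\le Q_u(s_t,a_t;V_t^j)+\eta .$$
Thus $\bar c_t+\nabla_tV^j\ge-2\eta-\mathrm{err}_t$, an inequality that holds trivially at first visits. With (7), this yields $\|V^j-V\|_-\le2\Xi+\eta\bar n$. So $\|V^j-V\|=O(\Theta)$, and the triangle inequality completes the step.

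*Step 2: $\|F\|=O(\Theta)$.* By (7), $\nabla_tU\le\mathrm{err}_t+|\nabla_t(V-U)|$. Hence $\sum_t(\nabla_tU)_+=O(\Theta)$.

Call a step *high* if $V^L_t(s_t)\ge2U_t(s_t)$. At high steps, $\nabla F\le\nabla U$. At all other moves, $\nabla F\le\nabla(V^L-U)$. So $\|F\|_+=O(\Theta)$, as required. It also follows that
$$\sum_{t\text{ high}}(\nabla_tU)_-\le\|F\|=O(\Theta).$$

*Step 3: $\|f\|=O(\Theta)$ for every piece.* The quantity $\nabla\,\mathrm{hi}\,V^j$ can be negative only at a step with $V_t^j(s_t)>B'$. Such a step is high, and there $\nabla_t\,\mathrm{hi}\,V^j\ge\nabla_tV^j$. Therefore
$$\|\mathrm{hi}\,V^j\|_-\le\|V^j-U\|+\|F\| .$$
This gives $\|\mathrm{hi}\,V^j\|=O(\Theta)$, and by subtraction $\|\mathrm{lo}\,V^j-U\|=O(\Theta)$.

Each difference $D$ now has $\|D\|=O(\Theta)$. For a cut point $z\in\{0,\eta,2\eta,4\eta,\dots\}$, the sequence $(D-z)_+$ is a sum of bands, and $\|(D-z)_+\|_-\le\|D\|_-$. Hence $\|(D-z)_+\|=O(\Theta)$. Every band is a difference of two such sequences.

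*Step 4: variances.* Let $f$ be a piece or $U$, of width $\theta$. We have
$$\mathbb V_t(f_t)\le p_t\big(f_t-f_t(s_t)\big)^2\le\nabla_t(f^2)+2\theta|\nabla_tf| ,$$
and $\nabla(f^2)\ge0$ at resets. By (5),
$$v(f)\le|\xi(f^2/\theta)|+2M\theta+2\|f\| .$$
Since $z\mapsto z^2/\theta$ is $2$-Lipschitz on $[-\theta,\theta]$, we have $\mathbb V_t(f_t^2/\theta)\le4\mathbb V_t(f_t)$. Lemma 4 for segments then gives $|\xi(f^2/\theta)|\le4\epsilon v(f)+O(\Gamma)$. Therefore $v(f)=O(\|f\|+\Gamma)$, which proves the first statement.

For $U$, Step 2 gives $\|U\|_+\le BK+O(\Theta)$. Also, by (4),
$$|\xi(U)|\le\gamma v(U)+O(\Gamma). \tag{8}$$
Substituting these and $v(U)=O(\|U\|+\Gamma)$ into (6) shows that $\|U\|$ and $v(U)$ are $O(BK+\Theta)$. Finally, (7) gives $\sum_t\bar c_t\le\Xi+\|V-U\|+\|U\|$. ∎

**Lemma 6.** $\Xi=O(\eta\bar n/\iota)$.

*Proof.* By Lemmas 4 and 5, each piece has $|\xi(f)|\le\epsilon v(f)+O(\Gamma)=O(\Theta/\iota^3)$. The pieces thus contribute $O(\Theta/\iota)$ to $\Xi$. First visits contribute at most $3GJSA=O(\Gamma)$.

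Consider any other step $t$, and any $j,u$ in the definition of $\mathrm{err}_t$. We bound the error of $Q_u(s_t,a_t;V_t^j)$ in three stages.

1. Replace $\bar c_t$ and $p_t$ by their averages over the three batches used by $Q_u$. This costs $O(\sigma)$.
2. Expand $\mathrm{lo}\,V_t^j$ into $U_t$ and pieces, and $\mathrm{hi}\,V_t^j$ into pieces. Apply (3) to the cost, (4) to $U_t$, and Lemma 4 to the pieces.
3. Move the resulting mean costs and variances back to time $t$, using (1). This costs $O(\sigma)$, because there are $O(\iota^2)$ pieces, each carries a factor $\epsilon$, and the lo-pieces have width $O(B)$.

The result is
$$\mathrm{err}_t\le O(\sigma)+\gamma\bar c_t+\frac\gamma B\mathbb V_t(U_t)+\sum_{\text{pieces }f}\frac{\epsilon}{\theta_f}\mathbb V_t(f_t)+\sum_x\max_\beta\frac{z_\beta}{|\beta|}.$$
Here $\theta_f$ is the width of $f$, and the maximum is over the type-$x$ batches of $(s_t,a_t)$ used at some admissible $u$. The number $z_\beta$ is $2\iota w_x$ plus, for $x\ne\mathrm c$, the sum over pieces of their numbers $Z_\beta$. By Lemmas 1 and 4, $\sum_\beta z_\beta=O(\iota^2\Gamma)$.

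A batch of size $m$ is superseded once its pair has been visited $4m-1$ times in the window. Since $u\ge t$, it enters the maximum for at most $4m$ steps $t$. Summing over $t$ and applying Lemma 5,
$$\Xi=O\big(\sigma\bar n+\gamma(BK+\Theta)+\Theta/\iota+\iota^2\Gamma\big)=O(\Theta/\iota).$$
The last step uses $\gamma\le1/\iota$ and $\gamma BK=\eta T_\star K\le\eta\bar n/\iota$. Since $\Theta=\Xi+\eta\bar n$, rearranging proves the lemma. ∎

### B.4 Proof of Theorem 3

*Duration.* By (7) and Lemma 3,
$$\sum_{\rm moves}\nabla(V-U)\le\Xi-(\eta-\sigma)n+26\eta T_\star K .$$
By (5), the left side is at least $-\Xi-2MG$. Lemmas 1 and 6 now give $n=O(\bar n/\iota)$. Hence $n<\bar n$, and so $N_K=n=O(\bar KT_\star)$.

*Regret.* We now know that $\Theta=O(\eta\bar n)$. By (8) and Lemma 5, both $|\xi(U)|$ and $\gamma\sum_t\bar c_t$ are $O(\eta\bar n/\iota)$. Sum the first inequality of (7) and apply (5) to $V$:
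$$\sum_t\bar c_t\le\sum_kV_{t_k}(s_{\rm init})+2\Xi+|\xi(U)|+2MG .$$
Together with (3), this gives
$$\sum_ty_t\le\sum_kV_{t_k}(s_{\rm init})+O(\eta\bar n/\iota).$$
Summing (2) along $\pi^\star_{t_k}$ in the model frozen at $t_k$ gives $U_{t_k}(s_{\rm init})\le V^\star_{t_k}(s_{\rm init})+\sigma T_\star$. By Lemma 3,
$$V_{t_k}(s_{\rm init})\le V^\star_{t_k}(s_{\rm init})+27\eta T_\star .$$
Therefore $R_K=O(\eta\bar n/\iota)=O(\gamma B\bar K)$. The stated form follows by substituting $\gamma$ and using $\sqrt{SAT_\star^2\delta_P}\le\rho^{3/2}\le\rho$. ∎

## C Auxiliary Lemmas

Both lemmas rest on a standard fact. If $X$ has conditional mean zero and $|\lambda X|\le1$, then $\exp(\lambda X-\lambda^2\operatorname{Var}X)$ has conditional mean at most $1$, where the variance is also conditional. This follows from $e^z\le1+z+z^2$ for $|z|\le1$.

**Lemma 7.** *Let $X_t$ be martingale differences with $|X_t|\le w$ and conditional variances $v_t$, and let $n$ be a bounded stopping time. With probability at least $1-2e^{-\iota}$,*
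$$\Big|\sum_{t\le n}X_t\Big|\le\frac1w\sum_{t\le n}v_t+w\iota .$$

*Proof.* Apply Markov's inequality to the exponential supermartingales with $\lambda=\pm1/w$. ∎

**Lemma 8.** *Let $n$ be a bounded stopping time. Suppose each step $t\le n$ is assigned to one of at most $M$ groups before $s'_t$ is drawn. Let $\mathfrak C$ be a deterministic finite collection of families $\mathcal F$ of functions of width $\theta$, each with $2|\mathcal F|+1\le e^\iota$. Let $0<\lambda\le1/\theta$.*

*With probability at least $1-e^{-\iota}$, every $\mathcal F\in\mathfrak C$ admits numbers $Z_\beta\ge0$ with $\sum_\beta Z_\beta\le(\ln|\mathfrak C|+(M+1)\iota)/\lambda$ such that, for all groups $\beta$ and all $h\in\mathcal F$,*
$$\Big|\sum_{t\in\beta}\big(h(s'_t)-p_th\big)\Big|\le\lambda\sum_{t\in\beta}\mathbb V_t(h)+Z_\beta .$$

*Proof.* Fix $\mathcal F$ and define
$$X_\beta=\frac1{2|\mathcal F|+1}\Big(1+\sum_{h\in\mathcal F}\sum_{\pm}\exp\sum_{t\in\beta}\big[\pm\lambda(h(s'_t)-p_th)-\lambda^2\mathbb V_t(h)\big]\Big).$$
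As steps are revealed, each $X_\beta$ is a nonnegative supermartingale starting at $1$. Each step changes only one factor, and that factor is chosen before the step's outcome. So $\prod_\beta X_\beta$ is also a supermartingale.

By Markov's inequality and a union bound, with probability at least $1-e^{-\iota}$ we have $\sum_\beta\ln X_\beta\le\ln|\mathfrak C|+\iota$ for every $\mathcal F\in\mathfrak C$. The numbers $Z_\beta=\lambda^{-1}\ln((2|\mathcal F|+1)X_\beta)$ then have all the stated properties. ∎
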